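# LOCAL LEARNING ESTIMATES BY POOLING TWO SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sample error bound of Li, Chen and Tang for local risk regularization. The estimators built from two independent samples are compared with the estimator built from their union. This reduces the problem to a sum of vectors with random signs and bounded total squared length. No concentration theorem is quoted, no uniform bound on the residuals enters the estimate, and there are no cases to distinguish. The proof also halves the constant and gives a sub-Gaussian tail.

*Keywords*: Local risk regularization; sample error; symmetrization; reproducing kernel Hilbert space.

AMS Subject Classification: 68T05, 62G08, 60E15

## 1. Introduction

A regression algorithm has to infer a function from finitely many noisy values. Penalizing the norm in a reproducing kernel Hilbert space (RKHS) makes the answer unique and stable. The sample error is the distance from this answer to the one that full knowledge of the distribution would give.

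Capacity independent bounds on this error have been obtained in several ways. Stability arguments combined with inequalities of Hoeffding or McDiarmid type are short (see Refs. 1 and 9), but for the square loss they pay for the largest possible residual. Leave-one-out and exchangeability arguments avoid this cost, but give bounds in expectation (see Refs. 5 and 12). Smale and Zhou⁸ obtained an exponential bound, valid for every regularization parameter, from integral operators and the Bennett inequality of Pinelis⁷ for Hilbert space valued variables.

In local learning, introduced in Refs. 2 and 10, the observations are weighted by their closeness to a point $x_0$. Li, Chen and Tang⁴ proposed a regularized scheme of this kind and extended the argument of Ref. 8 to it. In the notation of Sec. 2, their main result (Theorem 4.1 of Ref. 4) states that if $|y|\le M$ almost surely and $0<\delta<1$, then with confidence $1-\delta$,

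$$\|f_{z,x_0}-f_{x_0}\|_K\le\frac{6\kappa M\log(2/\delta)}{\sqrt m\,\mathcal K(x_0,\beta)}.\tag{1.1}$$

The argument common to Refs. 4 and 8 is the simplest earlier proof of the full bound that we know.

In this paper we prove a stronger form of (1.1) from first principles. The idea is to measure residuals at the minimizer for the union of two samples. Their weighted mean square is at most $M^2$ for every outcome, and they do not change when observations are exchanged between the samples.

The tools themselves are known. Inequality (2.3) below is the usual stability estimate for regularized minimizers (see Ref. 11 and Chapter 5 of Ref. 9), and both parts of Proposition 2.1 have counterparts in Refs. 4 and 8. Exchanging observations in a double sample goes back to Vapnik and Chervonenkis (see Ref. 10), and Panchenko⁶ used it to prove concentration about the mean. Reference objects that depend symmetrically on an enlarged sample appear in Catoni's exchangeable priors³ and in Refs. 5 and 12. Lemma 4.1 is the classical moment calculation behind Khintchine's inequality. Our contribution is to apply the stability estimate at the pooled minimizer, a step we have not found in earlier proofs of such bounds.

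Section 2 describes the scheme and proves two deterministic inequalities. Section 3 relates it to regularized least squares and identifies the difficulty in the earlier proof. The error bound is proved in Sec. 4, and Sec. 5 concludes.

## 2. The Algorithm and Its Stability

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$. The sample $\mathbf z=(z_i)_{i=1}^m$, $z_i=(x_i,y_i)$, consists of independent draws from $\rho$. Its empirical measure is $\rho_{\mathbf z}$.

Let $K$ be a Mercer kernel on $X$ with RKHS $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, so that $f(x)=\langle f,K_x\rangle_K$ and $\|K_x\|_K\le\kappa$. Fix a Borel vicinity function $k(\cdot,x_0;\beta):X\to[0,1]$ with positive integral, and abbreviate

$$w(x)=k(x,x_0;\beta),\qquad \lambda=\mathcal K(x_0,\beta)=\int_X w\,d\rho_X.$$

**Learning Scheme.** For a probability measure $\mu$ on $Z$, let

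$$g_\mu=\arg\min_{f\in\mathcal H_K}\left\{\int_Z w(x)(y-f(x))^2\,d\mu+\lambda\|f\|_K^2\right\}.\tag{2.1}$$

The number $\lambda$ stays fixed as $\mu$ varies. The local risk regularization (LRR) estimator and its population version are

$$f_{z,x_0}=g_{\rho_{\mathbf z}},\qquad f_{x_0}=g_\rho.$$

The functional in (2.1) is continuous and strongly convex, so it has exactly one minimizer. For $\mu=\rho_{\mathbf z}$ and $\mu=\rho$, division by $\lambda$ gives the functionals (2.3) and (2.5) of Ref. 4, up to an additive constant.

Define the residual vector

$$\xi_\mu(x,y)=w(x)\,(y-g_\mu(x))\,K_x\in\mathcal H_K.$$

**Proposition 2.1.** *For all probability measures $\mu,\nu$ on $Z$,*

$$\int_Z\|\xi_\mu\|_K^2\,d\mu\le\kappa^2M^2,\tag{2.2}$$

$$\lambda\|g_\nu-g_\mu\|_K\le\left\|\int_Z\xi_\mu\,d(\nu-\mu)\right\|_K.\tag{2.3}$$

**Proof.** Comparison with $f=0$ in (2.1) gives $\int w(x)(y-g_\mu(x))^2d\mu\le M^2$. Since $w^2\le w$, this implies (2.2).

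The gradient of the functional vanishes at its minimizer, so $\lambda g_\mu=\int\xi_\mu\,d\mu$ and $\lambda g_\nu=\int\xi_\nu\,d\nu$. Put $h=g_\nu-g_\mu$, so that $\xi_\nu=\xi_\mu-w(x)h(x)K_x$. Subtracting the two equations and pairing with $h$ yields

$$\lambda\|h\|_K^2=\left\langle\int_Z\xi_\mu\,d(\nu-\mu),\,h\right\rangle_K-\int_Z w(x)h(x)^2\,d\nu.$$

The last integral is nonnegative, so the Cauchy–Schwarz inequality gives (2.3). □

By (2.3), the minimizer for a finite sample depends continuously on the triples $(x_i,y_i,w(x_i))$. Hence the random quantities below are measurable.

## 3. The Relationship between the Local and Global Schemes

Our proofs use only $0\le w\le1$ and $\lambda>0$. They therefore also cover regularized least squares (RLS), where $w\equiv1$ and $\lambda$ is arbitrary. In that setting (1.1), with $\lambda$ in place of $\mathcal K(x_0,\beta)$, is the bound of Ref. 8.

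For both schemes, the earlier proof amounts to taking $(\mu,\nu)=(\rho,\rho_{\mathbf z})$ in (2.3) and bounding the tail of the average of the $\xi_\rho(z_i)$. The difficulty is that these vectors are of size $\kappa M$ only in mean square.

For example, let $X=\{\eta,1\}$ with $0<\eta<1$, and take $\rho_X(\{1\})=\eta^2$, $y=M$, $w\equiv1$ and $K(x,x')=cxx'$. As $c\to\infty$,

$$g_\rho(1)\longrightarrow M\,\frac{\int x\,d\rho_X}{\int x^2\,d\rho_X}\ge\frac{M}{2\eta}.$$

Thus $\|\xi_\rho\|_K/(\kappa M)$ can be arbitrarily large, and a direct use of Hoeffding's inequality does not give (1.1). References 4 and 8 use the vector Bennett inequality together with an estimate of $\|g_\rho\|_\infty$. This leaves an extra term, which is absorbed when $m\lambda$ is large. A separate argument treats small $m\lambda$.

When $\mu$ is an empirical measure, however, (2.2) bounds the sum of the squared lengths of the observed residual vectors for every outcome. A sum with random signs needs nothing more.

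## 4. Error Analysis

We first record the fact about random signs.

**Lemma 4.1.** *If $v_1,\dots,v_m$ are vectors in a real Hilbert space and $\varepsilon_1,\dots,\varepsilon_m$ are independent uniform signs, then*

$$E\cosh\Big\|\sum_i\varepsilon_iv_i\Big\|\le\exp\Big(\frac12\sum_i\|v_i\|^2\Big).$$

**Proof.** For an integer $p\ge0$, expand $\|\sum_i\varepsilon_iv_i\|^{2p}=(\sum_{i,j}\varepsilon_i\varepsilon_j\langle v_i,v_j\rangle)^p$. Each product of signs has expectation $0$ or $1$, so replacing every $\langle v_i,v_j\rangle$ by $\|v_i\|\|v_j\|$ cannot decrease the expectation. Summing the power series of $\cosh$ gives

$$E\cosh\Big\|\sum_i\varepsilon_iv_i\Big\|\le E\cosh\Big(\sum_i\varepsilon_i\|v_i\|\Big)=\prod_i\cosh\|v_i\|.$$

Now use $\cosh a\le e^{a^2/2}$. □

**Theorem 4.1.** *For every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{z,x_0}-f_{x_0}\|_K\le\frac{\kappa M\big(1+\sqrt{8\log(1/\delta)}\big)}{\sqrt m\,\mathcal K(x_0,\beta)}\le\frac{3\kappa M\log(2/\delta)}{\sqrt m\,\mathcal K(x_0,\beta)}.$$

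*In particular, (1.1) holds.*

**Proof.** Write $D=\|g_{\rho_{\mathbf z}}-g_\rho\|_K$ and $s=\kappa M/(\sqrt m\,\lambda)$. The vectors $\xi_\rho(z_i)$ are independent, so their variances add, and Proposition 2.1 gives

$$ED^2\le\frac1{\lambda^2}E\Big\|\frac1m\sum_i\xi_\rho(z_i)-\int_Z\xi_\rho\,d\rho\Big\|_K^2\le\frac{1}{m\lambda^2}\int_Z\|\xi_\rho\|_K^2\,d\rho\le s^2.$$

Hence $ED\le s$, and we may assume $s>0$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$, with error $D'=\|g_{\rho_{\mathbf z'}}-g_\rho\|_K$. Pool the two samples by setting

$$\mu=\frac{\rho_{\mathbf z}+\rho_{\mathbf z'}}2,\qquad v_i=\frac{\xi_\mu(z_i)-\xi_\mu(z_i')}{m\lambda}.$$

Since $\rho_{\mathbf z}-\mu=\mu-\rho_{\mathbf z'}=\frac12(\rho_{\mathbf z}-\rho_{\mathbf z'})$, inequality (2.3) places both $g_{\rho_{\mathbf z}}$ and $g_{\rho_{\mathbf z'}}$ within distance $\frac12\|\sum_iv_i\|_K$ of $g_\mu$. From this and (2.2), every outcome satisfies

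$$|D-D'|\le\Big\|\sum_iv_i\Big\|_K,\qquad\sum_i\|v_i\|_K^2\le\frac4{m\lambda^2}\int_Z\|\xi_\mu\|_K^2\,d\mu\le4s^2.\tag{4.1}$$

Exchanging $z_i$ and $z_i'$ preserves the law of $(\mathbf z,\mathbf z')$. It also leaves $\mu$ unchanged, so it reverses $v_i$ and fixes every other $v_j$. Therefore $\sum_iv_i$ has the same law as $\sum_i\varepsilon_iv_i$, where the signs are independent of both samples.

Let $t>0$. We use in turn Jensen's inequality, the symmetry of $D-D'$, the bounds (4.1), and Lemma 4.1 with the samples held fixed:

$$Ee^{t(D-ED)}\le Ee^{t(D-D')}=E\cosh\big(t(D-D')\big)\le E\cosh\Big\|\sum_i\varepsilon_i\,tv_i\Big\|_K\le e^{2t^2s^2}.$$

Put $u=\sqrt{8\log(1/\delta)}$ and $t=u/(4s)$. Since $ED\le s$, Markov's inequality gives

$$\operatorname{Prob}\{D>s(1+u)\}\le e^{-tsu+2t^2s^2}=e^{-u^2/8}=\delta.$$

This is the first bound. The second follows from $1+u\le2+u^2/4=2+2\log(1/\delta)$ and $2<3\log2$. □

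## 5. Conclusions

The sample error bound for LRR follows from two applications of Proposition 2.1. At the population measure it controls the mean of the error, and at the pooled empirical measure it controls the fluctuations. The vector Bennett inequality, the estimate of $\|f_{x_0}\|_\infty$ and the division into large and small sample sizes all become unnecessary. Under the hypotheses of Ref. 4, the dependence on the confidence improves from $\log(1/\delta)$ to $\sqrt{\log(1/\delta)}$, and the same proof applies to RLS.
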